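\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hnk}{\mathcal{H}^{n,k}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Locally Singular Hermitian Matrices and Elliptic Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix is \emph{locally singular} if each of its $k\times k$ principal submatrices is positive semidefinite and singular. Among $k$-locally positive semidefinite matrices, these are the ones whose eigenvalues reach the boundary of the hyperbolicity cone $H(e^n_k)$. Blekherman, Dey, Shu and Sun proved that for $2<k<n-1$ there is only one invertible real locally singular $n\times n$ matrix, up to diagonal congruence. We ask what replaces this structure theorem for complex Hermitian matrices, and give a complete answer for $4\le k\le n-3$. Every invertible locally singular Hermitian matrix determines a real plane cubic, and can be written explicitly in terms of points on that cubic. Smooth cubics give a family of elliptic Cauchy matrices with $n+1$ moduli, singular cubics give three degenerate families, and there are no other examples. The real solution is the most degenerate member of the cuspidal family. We deduce that for all $4\le k<n$ the possible numbers of negative eigenvalues are exactly the positive integers less than $n/k$. Both results fail for $k=3$, and the classification fails for $k=n-2$.
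\end{abstract}

\maketitle

\section{Introduction}

\subsection{Locally singular matrices}
A real symmetric or complex Hermitian matrix is \emph{$k$-locally PSD} if its $k\times k$ principal submatrices are positive semidefinite (PSD). We write $\mathcal{S}^{n,k}$ for the cone of real $n\times n$ matrices of this kind, and $\Hnk$ for the cone of Hermitian ones. The first cone is used as a relaxation in semidefinite programming~\cite{BDMS}. The second arises in quantum information, where its elements are the witnesses of multilevel coherence~\cite{JMPP}.

Let $e^n_m$ be the elementary symmetric polynomial of degree $m$ in $n$ variables. Evaluated at the eigenvalues of a matrix, it gives the sum of the $m\times m$ principal minors. Hence the eigenvalue vector of any $M\in\Hnk$ lies in the hyperbolicity cone
\[
H(e^n_k)=\{\lambda\in\R^n: e^n_1(\lambda)\ge0,\dots,e^n_k(\lambda)\ge 0\}.
\]
This is the \emph{hyperbolic relaxation} of Blekherman, Dey, Shu and Sun~\cite{BDSS}. The boundary of the cone is its intersection with $\{e^n_k=0\}$, so $M$ reaches the boundary exactly when all of its $k\times k$ principal minors vanish. As in~\cite{BDSS}, we then call $M$ \emph{locally singular}, and we call it \emph{NLS} if it is also nonsingular.

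The structure theorem of~\cite{BDSS} says that for $2<k<n-1$ every real NLS matrix equals $DG(n,k)D$, where $D$ is diagonal and
\[
G(n,k)=\tfrac{1}{k-1}\big(kI-\vec 1\,\vec 1^{\top}\big).
\]
In particular, it has exactly one negative eigenvalue. The real case has since been studied further. Kozhasov~\cite{Koz} showed that the eigenvalue vectors of $\mathcal{S}^{4,2}$ form a nonconvex set, and Acevedo, Blekherman, Debus, Lee and Riener~\cite{ABDLR1} extended this to $2\le k\le n-2$. In~\cite{ABDLR2} the same authors determined the spectra of the matrices $DG(n,k)D$, and showed that real NLS matrices with $k=2$ correspond to nonsingular graphs.

\subsection{The Hermitian question}
The relaxation is the same over $\R$ and $\C$, but the proof of the structure theorem does not carry over. It starts from the finitely many $4\times4$ matrices with entries $\pm1$, and over $\C$ these signs become arbitrary phases. This leads to two questions, which do not seem to have been considered.
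\begin{itemize}
\item \emph{What are the NLS matrices in $\Hnk$?}
\item \emph{How many negative eigenvalues can they have?}
\end{itemize}

There are $\binom nk$ equations in $n^2$ real unknowns, so one might expect only isolated solutions up to diagonal scaling. We show that the solutions have $n+1$ moduli, and that they are governed by elliptic curves and their degenerations.

The matrices in the answer are classical. Their determinants were evaluated by Frobenius~\cite{Fro}, and up to diagonal factors they are the Lax matrices of Ruijsenaars~\cite{Rui}, at a special value of the spectral parameter. That they are locally singular follows quickly from the formula of Frobenius. Our main contribution is the converse: starting from an arbitrary NLS matrix, we construct the curve.

Several earlier results concern related conditions. Signatures of general matrices in $\Hnk$ were studied in~\cite{BGKP,JMPP}; such a matrix can have as many as $n-k$ negative eigenvalues. Wheeler~\cite{Whe} studied the variety of all matrices with vanishing $k\times k$ principal minors, and described its invertible part for $k\in\{1,2,n-2,n-1\}$. Thompson~\cite{Tho} classified symmetric matrices with equal principal minors in three consecutive sizes. Attas, Boussa\"iri and Souktani~\cite{ABS} studied Hermitian matrices whose $k\times k$ principal submatrices all have the same spectrum. Matrices that are constant above the diagonal, and skew conference matrices, appear both in that problem and in ours. Our condition involves just one eigenvalue of each submatrix: $A-tI$ is locally singular exactly when every $k\times k$ principal submatrix of $A$ has smallest eigenvalue $t$.

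\subsection{Notation}
Throughout, $2\le k<n$, $[n]=\{1,\dots,n\}$, and $\ii=\sqrt{-1}$. The principal submatrix of $M$ on $S\subseteq[n]$ is $M|_S$, and $f(S)=\det M|_S$, with $f(\emptyset)=1$. We abbreviate $S\cup\{i,j\}$ to $Sij$. The Schur complement of $M|_S$ in $M$ is $M/S$; it is indexed by $[n]\setminus S$.

Two Hermitian matrices are \emph{diagonally congruent}, written $M\sim M'$, if $M'=DMD^*$ for an invertible complex diagonal matrix $D$. For distinct $i,j,l$ we set
\[
\tau_{ijl}(M)=M_{ij}M_{jl}M_{li}.
\]
Diagonal congruence multiplies each principal minor and each $\tau_{ijl}$ by a positive number.

Section~\ref{sec:main} states the results and Section~\ref{sec:open} lists open questions. Section~\ref{sec:pre} collects the classical facts that we use, and the proofs occupy Sections~\ref{sec:models}--\ref{sec:inertia}.

\section{Main results}\label{sec:main}

\subsection{A family of locally singular matrices}
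Let $\theta$ be one of the odd entire functions
\begin{equation}\label{eq:theta}
\sin z\prod_{m\ge1}\frac{1-2p^m\cos 2z+p^{2m}}{(1-p^m)^2},\qquad \sin z,\qquad \sinh z,\qquad z,
\end{equation}
where $p$ is real and $0<|p|<1$. We call these four cases \emph{elliptic}, \emph{trigonometric}, \emph{hyperbolic} and \emph{rational}, and we call the first two \emph{periodic}. The zero set $\Lambda$ of $\theta$ is a group. It equals $\{z:e^{2\ii z}\in p^{\Z}\}$, $\pi\Z$, $\pi\ii\Z$ and $\{0\}$, respectively. In the periodic cases $\theta(z+\pi)=-\theta(z)$, and $\theta(z)$ has the sign of $\sin z$ for real $z$.

\begin{definition}\label{def:config}
A \emph{configuration} consists of a function $\theta$ from \eqref{eq:theta} and the following data.
\begin{enumerate}
\item A number $\phi>0$, with $\phi<\pi/2$ in the periodic cases.
\item An ordered partition of $[n]$ into \emph{blocks}. There is one block in the elliptic case, at most two in the hyperbolic case, and any number in the other cases.
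\item Points $x_1,\dots,x_n\in\C$ with $x_i+\bar x_i\in\Lambda$, such that $x_{ij}:=x_i-x_j\notin\Lambda$ whenever $i\neq j$ lie in the same block.
\end{enumerate}
The configuration is \emph{$k$-admissible} if $\theta$ is not periodic or $\phi<\pi/k$.
\end{definition}

Thus $\re x_i\in\frac\pi2\Z$ in the periodic cases, and $\re x_i=0$ otherwise. Put $\epsilon=1$ in the trigonometric case and $\epsilon=0$ in the other cases. For $\mu\in\R$ define the Hermitian matrix $F(\mu)$ by
\begin{equation}\label{eq:F}
F(\mu)_{ij}=
\begin{cases}
\dfrac{\theta(\mu-\phi-x_{ij})}{\theta(\phi+x_{ij})}&\text{if $i,j$ lie in the same block},\\[2ex]
-e^{-\ii\epsilon\mu}&\text{if $i$ lies in an earlier block than $j$},\\
-e^{\ii\epsilon\mu}&\text{if $i$ lies in a later block than $j$}.
\end{cases}
\end{equation}
We also define a Hermitian matrix $V$ with zero diagonal. For $i\ne j$ its entries in the same three cases are
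\[
V_{ij}=\frac{\theta(\phi+x_{ij})}{\theta(x_{ij})},\qquad V_{ij}=e^{\ii\epsilon\phi},\qquad V_{ij}=e^{-\ii\epsilon\phi}.
\]
Comparing real parts shows that $\phi+x_{ij}\notin\Lambda$. So $F(\mu)$ is well defined, and $V_{ij}\ne0$ for $i\neq j$.

\begin{definition}
A locally singular matrix in $\Hnk$ is \emph{regular} if all of its principal minors of size $k+1$ are nonzero.
\end{definition}

\begin{proposition}\label{prop:models}
For every configuration and every $S\subseteq[n]$ of size $m\geq 1$,
\begin{equation}\label{eq:minors}
\det F(\mu)|_S=\frac{\theta(\mu)^{m-1}\,\theta(\mu-m\phi)}{\theta(\phi)^m}\prod_{\{i,j\}\subseteq S}|V_{ij}|^{-2},
\end{equation}
where the product is over two-element subsets. If the configuration is $k$-admissible, then $F(k\phi)$ is a regular locally singular matrix in $\Hnk$. It is singular if and only if $\theta$ is periodic and $(n-k)\phi\in\pi\Z$.
\end{proposition}

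For example, let all blocks be singletons. In the rational case $F(k\phi)=(k-1)G(n,k)$. In the trigonometric case we obtain a deformation of this matrix, with $\sin((k-1)\phi)/\sin\phi$ on the diagonal and $-e^{-\ii k\phi}$ everywhere above it.

\subsection{The Hermitian structure theorem}
Our main result is that this list is complete.

\begin{theorem}\label{thm:struc}
Let $4\le k\le n-3$. Every NLS matrix in $\Hnk$ is diagonally congruent to $F(k\phi)$ for some $k$-admissible configuration.
\end{theorem}

We will see that NLS matrices are regular when $k\ge4$. Theorem~\ref{thm:struc} then follows from the next statement, which also allows $k=3$ and singular matrices.

\begin{theorem}\label{thm:regular}
Let $3\le k\le n-3$.
\begin{enumerate}
\item Every regular locally singular matrix in $\Hnk$ is diagonally congruent to $F(k\phi)$ for some $k$-admissible configuration.
\item Two $k$-admissible elliptic configurations give diagonally congruent matrices if and only if they have the same $p$, the same $\phi$, and the same differences $x_{ij}$ modulo $\Lambda$.
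\end{enumerate}
\end{theorem}

So the elliptic family has exactly $n+1$ real moduli, whatever the value of $k$. The other three families have fewer parameters.

\subsection{Eigenvalues on the boundary of $H(e^n_k)$}

\begin{theorem}\label{thm:inertia}
Let $4\le k<n$. There is an NLS matrix in $\Hnk$ with exactly $\nu$ negative eigenvalues if and only if $1\le \nu<n/k$.
\end{theorem}

For comparison, real NLS matrices in this range have $\nu=1$, while the hyperbolic relaxation allows $\nu$ to be as large as $n-k$~\cite{BDSS}.

\begin{corollary}
Let $4\le k<n$. A boundary point of $H(e^n_k)$ with no zero entry and at least $n/k$ negative entries is not the eigenvalue vector of a matrix in $\Hnk$. If $n>2k$, then some boundary points are eigenvalue vectors of matrices in $\Hnk$ but of no matrix in $\mathcal{S}^{n,k}$.
\end{corollary}

\subsection{The range of $k$}\label{sec:sharp}
Let $n\ge8$ be a power of two, and let $A$ be a skew conference matrix of order $n$. That is, $A$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $AA^\top=(n-1)I$. Every $3\times3$ principal submatrix of $\ii A$ has eigenvalues $0,\pm\sqrt3$. Hence $\sqrt3I+\ii A$ is NLS for $k=3$, and it has $n/2$ negative eigenvalues. Section~\ref{sec:inertia} shows that an invertible $F(3\phi)$ from a $3$-admissible configuration has fewer than $n/3$. So Theorems~\ref{thm:struc} and~\ref{thm:inertia} both fail for $k=3$. The matrix $I+\ii A$ does the same for $k=2$.

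Next let $U$ be Hermitian with unit diagonal and all entries of modulus one. If $U$ is close to $G(n,2)$, then $U^{-1}$ is close to a positive multiple of $G(n,n-2)$, so its principal minors of size less than $n-2$ are positive. Those of size $n-2$ vanish by Jacobi's formula \eqref{eq:jacobi}. Thus $U^{-1}$ is NLS for $k=n-2$. These matrices have $\binom{n-1}{2}$ moduli, which exceeds $n+1$ for $n\ge6$. So Theorem~\ref{thm:struc} fails for $k=n-2$.

\section{Conclusions and open questions}\label{sec:open}
Over $\C$, the matrix $G(n,k)$ is one point in a family of configurations on real cubic curves. Remark~\ref{rem:real} explains why it is the only real point. Three questions remain. First, what are the NLS matrices with $k=3$ that are not regular? Second, Theorem~\ref{thm:struc} and \eqref{eq:minors} parametrize the characteristic polynomials of NLS matrices. Is there also a direct test on the eigenvalues, like the one found in~\cite{ABDLR2} for real matrices? Third, \eqref{eq:minors} has a version for arbitrary complex parameters. After scaling rows and columns, do the resulting matrices fill out an irreducible component of the variety studied in~\cite{Whe}?

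\section{Preliminaries}\label{sec:pre}

\subsection{Theta functions}
Let $\theta$ be as in \eqref{eq:theta}, so that $\theta'(0)=1$. Put $\wp=-(\log\theta)''$. This is the Weierstrass function of $\Lambda$ plus a real constant. The determinant formula of Frobenius~\cite{Fro} states that
\begin{multline}\label{eq:frob}
\det\left[\frac{\theta(\mu-a_i+b_j)}{\theta(a_i-b_j)}\right]_{i,j=1}^m\\
=\theta(\mu)^{m-1}\,\theta\Big(\mu-\sum_i(a_i-b_i)\Big)\frac{\prod_{i<j}\theta(a_i-a_j)\theta(b_j-b_i)}{\prod_{i,j}\theta(a_i-b_j)}.
\end{multline}
We use two more classical identities~\cite[Chapter XX]{WW}. The first is
\begin{equation}\label{eq:two}
\frac{\theta(x+z)\theta(x-z)}{\theta(x)^2\theta(z)^2}=\wp(z)-\wp(x).
\end{equation}
For the second, let $z_1,z_2,z_3\notin\Lambda$ have sum zero, and let $v=Au+B$ be the line that meets the cubic $(u,v)=(\wp(z),\wp'(z))$ at the parameters $z_1,z_2,z_3$, counted with multiplicity. Then
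\begin{equation}\label{eq:three}
\prod_{a=1}^3\frac{\theta(z+z_a)}{\theta(z)\theta(z_a)}=-\frac12\big(\wp'(z)+A\wp(z)+B\big).
\end{equation}
Indeed, both sides are elliptic in $z$, with zeros $-z_a$ and leading term $z^{-3}$ at their only pole. All three identities pass to the non-elliptic cases by rescaling and taking limits. In those cases we also have
\begin{equation}\label{eq:degenerate}
\wp=\theta^{-2},\qquad \theta(a+b)=\theta(a)\theta'(b)+\theta'(a)\theta(b).
\end{equation}

Finally, we use the uniformization theorem. For any Weierstrass cubic $v^2=4u^3-g_2u-g_3$ there is a unique discrete subgroup $\Lambda\subset\C$ whose Weierstrass function and its derivative give a group isomorphism from $\C/\Lambda$ to the smooth locus of the projective cubic. The rank of $\Lambda$ is $2$, $1$ or $0$ according as the cubic is smooth, nodal or cuspidal. If the cubic is real, then $\Lambda$ is invariant under conjugation. It is then a positive multiple of the zero set of exactly one function in \eqref{eq:theta}. In rank $2$, for instance, scale so that $\Lambda\cap\R=\pi\Z$, write $\Lambda=\pi\Z+\omega\Z$ with $\im\omega>0$, and take $p=e^{2\ii\omega}$; this is real because $\omega+\bar\omega\in\pi\Z$.

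\subsection{Linear algebra}
The following facts are in~\cite{HJ}. If $M|_T$ is invertible and $I\subseteq T$, then Jacobi's formula gives
\begin{equation}\label{eq:jacobi}
\det\big((M|_T)^{-1}|_I\big)=f(T\setminus I)/f(T).
\end{equation}
Schur complements can be taken one index at a time when $M|_Q$ is positive definite, and $\det (M/Q)|_I=f(Q\cup I)/f(Q)$. If $M|_{Q\cup I}$ is also invertible, then $(M/Q)|_I$ is the inverse of $(M|_{Q\cup I})^{-1}|_I$.

The \emph{graph} of a Hermitian matrix joins $i\ne j$ when the $(i,j)$ entry is nonzero. The next lemma is a standard fact about cycle products; compare~\cite{ES}.

\begin{lemma}\label{lem:cycles}
Let $A,A'$ be Hermitian matrices with the same diagonal and with $|A_{ij}|=|A'_{ij}|$ for all $i,j$. If the products of their entries around each induced cycle of their graph agree, then $A'=DAD^*$ for a unitary diagonal $D$.
\end{lemma}

\begin{proof}
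The ratios $A'_{ij}/A_{ij}$ have modulus one and are inverted when an edge is reversed. By splitting cycles along chords, we see that their product around every cycle is $1$. Now define $D$ along a spanning forest.
\end{proof}

\section{Proof of Proposition~\ref{prop:models}}\label{sec:models}
Along with \eqref{eq:minors} we prove that, for $a\notin\{i,j\}$ (and possibly $i=j$),
\begin{equation}\label{eq:schur}
F(\mu)_{aa}F(\mu)_{ij}-F(\mu)_{ia}F(\mu)_{aj}=\frac{\theta(\mu)}{\theta(\phi)}\cdot\frac{F(\mu-\phi)_{ij}}{V_{ia}V_{aj}}.
\end{equation}
Suppose first that there is one block. Apply \eqref{eq:frob} with row parameters $x_i+\phi$ and column parameters $x_j$. Rows and columns $S$ give \eqref{eq:minors}, while rows $(a,i)$ and columns $(a,j)$ give \eqref{eq:schur}. If we write $V_{ij}V_{ji}$ in place of $|V_{ij}|^2$, both identities hold for all complex $x_i$ for which their terms are defined.

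In general, let $b(i)$ be the number of the block containing $i$. In the trigonometric and rational cases, apply the one-block identities to the points $x_i+\ii Lb(i)$ and let $L\to+\infty$. The entries converge to those of $F(\mu)$ and $V$. In the hyperbolic case, where $b(i)\in\{1,2\}$, use the points $x_i+Lb(i)$. The entries converge to
\[
e^{\mu(b(j)-b(i))}F(\mu)_{ij}\quad\text{and}\quad e^{-\phi(b(j)-b(i))}V_{ij},
\]
and the exponential factors cancel from both identities.

For a $k$-admissible configuration, $\theta(j\phi)>0$ for $1\le j\le k$. By \eqref{eq:minors}, the principal minors of $F(k\phi)$ of size $m$ have the sign of $\theta((k-m)\phi)$. They are positive for $m<k$, zero for $m=k$, and negative for $m=k+1$. Taking $m=n$ gives the last assertion. \qed

\medskip
We record some consequences for later use. Directly from the definitions, $F(\phi)$ has zero diagonal, and for $i\neq j$,
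\begin{equation}\label{eq:low}
F(\phi)_{ij}=-1/V_{ij},\qquad F(2\phi)_{ij}=-\overline{V_{ij}}/V_{ij}.
\end{equation}
For a $k$-admissible configuration, repeated use of \eqref{eq:schur} gives
\begin{equation}\label{eq:quotient}
F(k\phi)/Q\sim F(2\phi)|_{[n]\setminus Q}\qquad\text{whenever } |Q|=k-2.
\end{equation}

\section{Proof of the structure theorem for $\Hnk$}

\subsection{Proof roadmap}
As in~\cite{BDSS}, the basic tools are Schur complements and Jacobi's formula. In place of an induction, we use them to extract invariants. We first show that NLS matrices are regular. To a regular matrix we then attach an angle $\gamma_{ijl}$ for each triple of indices and a weight $w_{ij}$ for each pair. These determine the matrix up to diagonal congruence, and they combine into a Hermitian matrix $W$ satisfying
\begin{equation}\label{eq:W}
\re(W_{ij}W_{jl}W_{li})=1\qquad\text{for all distinct } i,j,l.
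\end{equation}
The number $k$ does not appear in this equation. From \eqref{eq:W} we construct a plane cubic and points $P_{ij}$ on it, such that $P_{ij},P_{jl},P_{li}$ are always collinear. The group law of the cubic then produces the points $x_i$.

\subsection{NLS matrices are regular}

\begin{lemma}\label{lem:signs}
Let $M\in\Hnk$ be locally singular, and either invertible or regular. Then $M|_S$ is positive definite for $|S|<k$. If $|T|=k+1$, then either $f(T)<0$, or $M|_T$ is PSD with a two-dimensional kernel.
\end{lemma}

\begin{proof}
Suppose that $|S|<k$ and that $u\neq0$ is supported on $S$ with $u^*Mu=0$. For every $j$ the matrix $M|_{Sj}$ is PSD, so $(Mu)_j=0$. Then every principal submatrix containing $S$ is singular, contrary to either hypothesis.

Now take $S\subset T$ of size $k-1$. The matrix $(M|_T)/S$ is $2\times2$ with zero diagonal. So it either has negative determinant or is zero.
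\end{proof}

\begin{lemma}\label{lem:regular}
If $k\ge4$, then every NLS matrix in $\Hnk$ is regular.
\end{lemma}

\begin{proof}
Suppose that $|T|=k+1$ and that $M|_T$ is PSD with a two-dimensional kernel $L$. Regard $L$ as a space of vectors supported on $T$. The space $ML$ is two-dimensional and its vectors vanish on $T$. Hence there are $a,b\notin T$ for which $v\mapsto((Mv)_a,(Mv)_b)$ is a bijection $L\to\C^2$.

Replace $M$ by $M|_{Tab}$, so that $ML$ is spanned by the coordinate vectors $e_a,e_b$. This matrix is still invertible. Indeed, a vector in its kernel is orthogonal to $ML$, so it is supported on $T$, so it lies in $L$, where $M$ is injective. Let $K=M^{-1}$. It has size $k+3$, so its $3\times3$ principal minors vanish by \eqref{eq:jacobi}.

The columns $u=Ke_a$ and $v=Ke_b$ lie in $L$, and in particular $K_{aa}=0$. By Lemma~\ref{lem:signs}, $u$ has at least $k$ nonzero entries. After a diagonal congruence we may assume that $u_i=1$ for all $i$ in some $k$-set $S\subset T$. The vanishing of the minor of $K$ on $\{a,i,j\}$ now reads
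\[
2\re K_{ij}=K_{ii}+K_{jj}\qquad(i,j\in S).
\]
Since $k\ge4$, there is a nonzero \emph{real} vector $y$ supported on $S$ and orthogonal to $\vec 1$, $\re v$ and $\im v$. The displayed equation gives $y^*Ky=0$.

Put $z=Ky$. Then $z_a=u^*y=0$ and $z_b=v^*y=0$, so $z$ is supported on $T$. Also $z^*Mz=y^*Ky=0$. As $M|_T$ is PSD, we get $z\in L$. But then $y=Mz$ vanishes on $T$, a contradiction.
\end{proof}

\subsection{Angles}\label{sec:angles}
In this subsection $M$ is a regular locally singular matrix and $3\le k\le n-2$. For $|T|=k+1$ let $B_T=-(M|_T)^{-1}$. By \eqref{eq:jacobi} and Lemma~\ref{lem:signs}, $B_T$ has zero diagonal, and for distinct $i,j,l\in T$,
\begin{equation}\label{eq:B}
|(B_T)_{ij}|^2=\frac{f(T\setminus\{i,j\})}{|f(T)|}>0,\qquad
2\re\tau_{ijl}(B_T)=\frac{f(T\setminus\{i,j,l\})}{|f(T)|}>0.
\end{equation}

\begin{lemma}\label{lem:angles}
The angle $\gamma_{ijl}=\arg\tau_{ijl}(B_T)\in(-\pi/2,\pi/2)$ does not depend on $T$, and it is alternating in $i,j,l$. For every $(k-2)$-set $Q$ disjoint from $\{i,j,l\}$,
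\begin{equation}\label{eq:angleQ}
\arg\tau_{ijl}(M/Q)\equiv\pi-2\gamma_{ijl}\pmod{2\pi}.
\end{equation}
For distinct $i,j,l,r$,
\begin{equation}\label{eq:cocycle}
\gamma_{ijl}+\gamma_{ilr}=\gamma_{ijr}+\gamma_{jlr}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=Qijl$ and $B=B_T|_{\{i,j,l\}}$. Then $(M/Q)|_{\{i,j,l\}}=-B^{-1}$. Since $B$ has zero diagonal, $(B^{-1})_{ij}=B_{il}B_{lj}/\det B$. Therefore
\[
\tau_{ijl}(M/Q)=-\overline{\tau_{ijl}(B)}^{\,2}/(\det B)^3,\qquad \det B>0.
\]
This proves \eqref{eq:angleQ} for the angle computed from $T=Qijl$. Note that \eqref{eq:angleQ} determines an angle in $(-\pi/2,\pi/2)$ uniquely.

Let $a\notin Qijl$, and put $U=M/Q$ and $N=M/(Qa)$. Then $U_{ij}=N_{ij}+\zeta_i\bar\zeta_j$, where $\zeta_i=U_{ia}/\sqrt{U_{aa}}$. Local singularity says that $N$ has zero diagonal and that the $2\times2$ principal minors of $U$ vanish. Thus $|\zeta_i|^2=U_{ii}>0$ and $|N_{ij}+\zeta_i\bar\zeta_j|^2=|\zeta_i\zeta_j|^2$. Regularity gives $N_{ij}\ne0$ for $i\neq j$. Expanding the last equation, we find
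\[
U_{ij}=-\bar\zeta_i\zeta_j\,N_{ij}/\overline{N_{ij}}.
\]
Hence $\arg\tau_{ijl}(U)\equiv\pi+2\arg\tau_{ijl}(N)$, which depends only on the set $Qa$. So exchanging one element of $Q$ does not change the angle. Any two choices of $Q$ are connected by such exchanges.

The angles are alternating because $B_T$ is Hermitian. Finally, choose $T$ containing $i,j,l,r$. Both sides of \eqref{eq:cocycle} lie in $(-\pi,\pi)$, and both are arguments of the product of the entries of $B_T$ around the cycle $(i,j,l,r)$.
\end{proof}

\subsection{Weights}
For the rest of this section $M$ is a regular locally singular matrix and $3\le k\le n-3$.

\begin{lemma}\label{lem:weights}
There are unique numbers $w_{ij}=w_{ji}>0$, for $i\neq j$, such that
\begin{equation}\label{eq:weights}
w_{ij}w_{jl}w_{li}\cos^2\gamma_{ijl}=1\qquad\text{for all distinct }i,j,l.
\end{equation}
For each $(k-3)$-set $R$ there is $c_R>0$ such that $w_{ij}=c_Rf(Ri)f(Rj)/f(Rij)$ for all distinct $i,j\notin R$.
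\end{lemma}

\begin{proof}
We first show that \eqref{eq:weights} has at most one positive solution on any set of five or more indices. The logarithms $\delta_{ij}$ of the ratios of two solutions sum to zero around every triangle. Adding the equations for $ijl$ and $ijr$, and subtracting those for $ilr$ and $jlr$, gives $\delta_{ij}=\delta_{lr}$. Two pairs that meet are both disjoint from some third pair. So all $\delta_{ij}$ are equal, and hence zero.

Fix $R$ and put $\rho_{ij}=f(Ri)f(Rj)/f(Rij)$. Let $J=\{i,j,l,r\}$ be disjoint from $R$, and let $T=R\cup J$. By \eqref{eq:B},
\[
4\cos^2\gamma_{ijl}=\frac{f(Rr)^2\,|f(T)|}{f(Rir)f(Rjr)f(Rlr)},
\]
and therefore
\[
4\rho_{ij}\rho_{jl}\rho_{li}\cos^2\gamma_{ijl}=|f(T)|\,\frac{\prod_{a\in J}f(Ra)^2}{\prod_{a,b\in J,\ a<b}f(Rab)}.
\]
The right side is symmetric in the elements of $J$. So the left side is unchanged when one index of the triple is exchanged, and it is constant on all triples outside $R$. A suitable multiple $w^R=c_R\rho$ thus solves \eqref{eq:weights} on $[n]\setminus R$.

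If $R$ and $R'$ differ by one exchange, there are $n-k+2\ge5$ indices outside $R\cup R'$. So $w^R$ and $w^{R'}$ agree there. For fixed $i,j$, any two $(k-3)$-sets avoiding $i,j$ are connected by exchanges that avoid $i,j$. Hence $w^R_{ij}$ does not depend on $R$. Every triple avoids some $R$, so \eqref{eq:weights} holds throughout.
\end{proof}

Let $W$ be the Hermitian matrix with zero diagonal and $W_{ij}=\sqrt{w_{ij}}\,e^{\ii\gamma_{1ij}}$, where an angle with a repeated index is read as $0$. By \eqref{eq:cocycle}, $\arg\tau_{ijl}(W)=\gamma_{ijl}$. Then \eqref{eq:weights} says that $W$ satisfies \eqref{eq:W}. Let $W^\sharp$ be the matrix with zero diagonal and
\[
W^\sharp_{ij}=1/W_{ji}=W_{ij}/w_{ij}.
\]

\begin{lemma}\label{lem:determine}
For every $(k+1)$-set $T$ we have $B_T\sim W^\sharp|_T$. Two regular locally singular matrices in $\Hnk$ are diagonally congruent if and only if they have the same angles.
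\end{lemma}

\begin{proof}
For distinct $i,j\in T$ put $q_{ij}=|(B_T)_{ij}|^2w_{ij}$. Let $J=\{i,j,l,r\}\subseteq T$ and $R=T\setminus J$. By \eqref{eq:B} and Lemma~\ref{lem:weights},
\[
q_{ij}q_{lr}=c_R^2f(T)^{-2}\prod_{a\in J}f(Ra).
\]
Hence $q_{ij}q_{lr}=q_{il}q_{jr}$. It follows that $d_i=(q_{ij}q_{il}/q_{jl})^{1/2}$ does not depend on $j,l$, and that $q_{ij}=d_id_j$. After a positive diagonal scaling, $B_T$ therefore has the same absolute values as $W^\sharp|_T$. The arguments of the $\tau_{ijl}$ also agree, so Lemma~\ref{lem:cycles} proves the first claim.

The angles are clearly invariant under diagonal congruence. Conversely, let $M,M'$ have the same angles, and scale both to have unit diagonal. They have the same weights by Lemma~\ref{lem:weights}, and hence the same $W$. By the first claim, $M|_T$ and $M'|_T$ are diagonally congruent for every $T$, necessarily by a unitary matrix. So $|M_{ij}|=|M'_{ij}|$, and the products around all cycles of length at most $k+1$ agree.

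Any $k$ vertices induce a connected subgraph in the graph of $M$. Otherwise the corresponding singular submatrix would be a direct sum of positive definite matrices, by Lemma~\ref{lem:signs}. An induced cycle of length at least $k+2$ contains $k$ vertices that induce a disconnected subgraph, so there is no such cycle. Lemma~\ref{lem:cycles} now gives $M\sim M'$.
\end{proof}

\subsection{Construction of the cubic}
By \eqref{eq:W} we can write
\[
t_{ijl}:=\tau_{ijl}(W)=1+\ii h_{ijl},
\]
where $h_{ijl}=\tan\gamma_{ijl}$ is real and alternating, and $1+h_{ijl}^2=w_{ij}w_{jl}w_{li}$.

\begin{proposition}\label{prop:cubic}
There are real alternating arrays $g_{ijl}$ and $y_{ij}$, and a real polynomial $C(X)=X^3+\alpha X^2+\beta X-1$, such that for all distinct $i,j,l$,
\begin{gather}
y_{ij}=g_{ijl}w_{ij}+h_{ijl},\label{eq:y}\\
C(X)=(g_{ijl}X+h_{ijl})^2+(X-w_{ij})(X-w_{jl})(X-w_{li}).\label{eq:C}
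\end{gather}
They are uniquely determined by the angles. Moreover, every real root of $C$ is positive.
\end{proposition}

In other words, the line $Y=g_{ijl}X+h_{ijl}$ meets the cubic
\[
E:\ Y^2=C(X)
\]
exactly in the three points $P_{ij},P_{jl},P_{li}$, counted with multiplicity, where $P_{ij}=(w_{ij},y_{ij})$.

\begin{proof}
Below, $1,2,3,4,5$ stand for arbitrary distinct indices. Put
\begin{equation}\label{eq:c}
c(i,j,l,r)=\im(W_{ij}W_{jl}W_{lr}W_{ri})=\frac{\im(t_{ijl}t_{ilr})}{w_{il}}=\frac{h_{ijl}+h_{ilr}}{w_{il}}.
\end{equation}
This number is invariant under cyclic shifts, and changes sign when the cycle is reversed.

\emph{Step 1: the slopes.} Let $c_1=c(3,1,2,4)$, $c_2=c(1,2,3,4)$ and $c_3=c(2,3,1,4)$, and define
\[
g_{123}=-\tfrac12(c_1+c_2+c_3).
\]
This is alternating in $1,2,3$. By \eqref{eq:c},
\[
c(1,2,3,4)-c(1,2,3,5)=c(1,5,3,4)=c(4,1,5,3)=\frac{h_{453}-h_{451}}{w_{45}}.
\]
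The sum of the right side over cyclic shifts of $1,2,3$ is zero. So $g_{123}$ does not depend on the auxiliary index $4$.

\emph{Step 2: the points.} With auxiliary index $3$ we get $g_{124}=-\frac12(c_1+c_2-c_3)$. Hence
\[
g_{123}-g_{124}=-c_3=-(h_{123}-h_{124})/w_{12}.
\]
So the right side of \eqref{eq:y} does not depend on $l$, and it defines $y_{ij}$.

The difference $\delta$ of two alternating arrays of slopes with this property does not depend on its last index. Being alternating, it does not depend on any of its indices, and so $\delta_{123}=\delta_{124}=\delta_{324}=\delta_{321}=-\delta_{123}$. This proves uniqueness.

\emph{Step 3: the curve.} Let $C_{ijl}$ be the right side of \eqref{eq:C}. It is enough to show that $C_{123}=C_{124}$. Both are monic cubics, with value $-1$ at $0$ and value $y_{12}^2$ at $w_{12}\neq 0$. So we only have to compare the coefficients of $X^2$.

Let $\kappa_a$ be the cycle product whose imaginary part is $c_a$:
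\begin{gather*}
\kappa_1=W_{31}W_{12}W_{24}W_{43},\qquad \kappa_2=W_{12}W_{23}W_{34}W_{41},\\
\kappa_3=W_{23}W_{31}W_{14}W_{42}.
\end{gather*}
Comparing factors gives
\begin{align*}
\kappa_1\kappa_2&=w_{34}\,t_{123}\,\overline{t_{214}},& t_{123}\,t_{214}&=w_{12}\,\kappa_3,\\
\kappa_1\overline{\kappa_2}&=w_{12}\,t_{324}\,\overline{t_{134}},& t_{324}\,t_{134}&=w_{34}\,\overline{\kappa_3}.
\end{align*}
If $t,t'$ have real part $1$, then $\re(t\overline{t'})=2-\re(tt')$. Therefore
\[
\re(\kappa_1\kappa_2)=2w_{34}-w_{12}w_{34}\re\kappa_3,\qquad
\re(\kappa_1\overline{\kappa_2})=2w_{12}-w_{12}w_{34}\re\kappa_3.
\]
Subtracting yields $c_1c_2=w_{12}-w_{34}$. By cyclic symmetry, $c_2c_3=w_{23}-w_{14}$ and $c_3c_1=w_{31}-w_{24}$. The coefficient of $X^2$ in $C_{123}$ is thus
\[
g_{123}^2-w_{12}-w_{23}-w_{31}=\frac14(c_1^2+c_2^2+c_3^2)-\frac12\sum_{1\le i<j\le4}w_{ij}.
\]
The right side is symmetric in $1,2,3,4$, so $C_{123}=C_{124}$.

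\emph{Step 4: the roots.} Write $g=g_{123}$ and $h=h_{123}$, and let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $w_{12},w_{23},w_{31}$. Then
\[
\alpha=g^2-\sigma_1,\qquad \beta=2gh+\sigma_2,\qquad \sigma_3=1+h^2.
\]
Let $\Delta=w_{14}w_{24}w_{34}\det W^\sharp|_{\{1,2,3,4\}}$. The $4\times4$ principal minors of $B_T$ are negative by \eqref{eq:jacobi}, so $\Delta<0$ by Lemma~\ref{lem:determine}.

Put $\xi_1=t_{324}/w_{23}$, $\xi_2=t_{134}/w_{31}$ and $\xi_3=t_{214}/w_{12}$. Expanding the determinant over the three perfect matchings and the three four-cycles gives
\[
\Delta=\sum_a|\xi_a|^2-2\sum_{a<b}\re(\xi_a\xi_b)=\Big|\sum_a\xi_a\Big|^2-4\sum_{a<b}\re\xi_a\re\xi_b.
\]
The last sum is $\sigma_1/\sigma_3$. The real part of $\sum\xi_a$ is $\sigma_2/\sigma_3$, and by \eqref{eq:c} its imaginary part is $-2g-h\sigma_2/\sigma_3$. Hence
\[
\sigma_3\Delta=\sigma_2^2+4gh\sigma_2+4g^2(1+h^2)-4\sigma_1=\beta^2+4\alpha,
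\]
and so $\beta^2+4\alpha<0$.

The roots of $C$ have product $1$. If one of them were negative, then all would be real, with reciprocals $r_1,r_2<0<r_3$. We would then have $\beta=\sum r_a$ and $\alpha=-\sum_{a<b}r_ar_b$, so
\[
\beta^2+4\alpha=(r_1-r_2)^2+r_3^2-2r_3(r_1+r_2)>0.
\]
This contradiction finishes the proof.
\end{proof}

\subsection{From the cubic to a configuration}

\begin{lemma}\label{lem:uniform}
The polynomial $C$ determines a function $\theta$ from \eqref{eq:theta}, a number $\phi$ as in Definition~\ref{def:config}, and a number $s>0$ with $s^3\wp'(\phi)=-2$, such that
\begin{equation}\label{eq:Psi}
\Psi(z)=\Big(s^2\big(\wp(\phi)-\wp(z)\big),\ \tfrac{\ii}{2}s^3\wp'(z)\Big)
\end{equation}
is a group isomorphism from $\C/\Lambda$ to the smooth locus of $E$. The point $\Psi(z)$ is real if and only if $z+\bar z\in\Lambda$.
\end{lemma}

\begin{proof}
The substitution $X=-\alpha/3-u$, $Y=\ii v/2$ turns $E$ into a real Weierstrass cubic. By the uniformization theorem, the smooth locus of $E$ is parametrized by $X=X_0-s^2\wp(z)$, $Y=\frac{\ii}{2}s^3\wp'(z)$, for some $\theta$, some real $X_0$ and some $s>0$. These data are unique, except that $s$ is free in the rational case, where we take $s=1$.

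Let $z$ run through $(0,\pi/2)$ in the periodic cases and through $(0,\infty)$ otherwise. On this interval $\wp'<0$, and $\wp'\to0$ at the right end. So $X$ increases from $-\infty$ to a real root of $C$. This root is positive, so $X$ vanishes at exactly one point $\phi$ of the interval. This gives \eqref{eq:Psi}, and $C(0)=-1$ gives $s^3\wp'(\phi)=-2$. The last claim follows from $\overline{\Psi(z)}=\Psi(-\bar z)$.
\end{proof}

\begin{proposition}\label{prop:config}
There is a configuration, with $\theta$ and $\phi$ as in Lemma~\ref{lem:uniform}, such that $W=D\widetilde WD^*$ for a unitary diagonal $D$, where $\widetilde W=sV/\theta(\phi)$.
\end{proposition}

\begin{proof}
\emph{Blocks and points.} Put distinct $i,j$ in the same block if $P_{ij}$ is a smooth point of $E$. A line through a singular point meets $E$ there at least twice. So if two of $P_{ij},P_{jl},P_{li}$ are smooth, then so is the third, and the blocks form a partition. In the elliptic case there is one block.

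In each block fix an index $o$, set $x_o=0$, and choose the other $x_i$ so that $\Psi(x_i)=P_{io}$. These points of $E$ are real, so $x_i+\bar x_i\in\Lambda$. Within a block, the group law gives $P_{ji}=-P_{ij}$ and $P_{ij}+P_{jo}+P_{oi}=0$. Hence
\[
P_{ij}=\Psi(x_{ij}).
\]
Since $P_{ij}$ is not the point at infinity, $x_{ij}\notin\Lambda$.

\emph{The number and order of the blocks.} Suppose that $E$ is singular. By \eqref{eq:degenerate} we have $s^3=\theta(\phi)^3/\theta'(\phi)$. The singular point is $(X_*,0)$, where
\[
X_*=s^2/\theta(\phi)^2,\qquad X_*^3=\theta'(\phi)^{-2}.
\]
If $i,j,l$ lie in three different blocks, then their three weights equal $X_*$, and \eqref{eq:weights} gives $\cos^2\gamma_{ijl}=\theta'(\phi)^2$. In the hyperbolic case this is impossible, so there are at most two blocks. In the rational case $\gamma_{ijl}=0$. In these two cases we order the blocks arbitrarily.

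In the trigonometric case $\gamma_{ijl}=\pm\phi$, and we claim that the sign depends only on the blocks of $i,j,l$. Let $i'\neq i$ be in the block of $i$. The lines for the triples $ii'j$ and $ii'l$ both join $P_{ii'}$ to the singular point, so $\gamma_{ii'j}=\gamma_{ii'l}$. Then \eqref{eq:cocycle} gives $\gamma_{ijl}=\gamma_{i'jl}$, as claimed. Now choose one representative of each block, and let one of them, $o$, come first. For the others write $i\prec j$ if $\gamma_{oij}=\phi$. If $i\prec j\prec l$, then by \eqref{eq:cocycle},
\[
\gamma_{oil}+\gamma_{ijl}=\gamma_{oij}+\gamma_{ojl}=2\phi,
\]
so both terms on the left equal $\phi$. We obtain a linear order on the blocks, such that $\gamma_{ijl}=\phi$ whenever the blocks of $i,j,l$ are increasing. This completes the configuration.

\emph{Absolute values.} If $i\neq j$ lie in one block, then \eqref{eq:two} gives
\[
|\widetilde W_{ij}|^2=\widetilde W_{ij}\widetilde W_{ji}=s^2\big(\wp(\phi)-\wp(x_{ij})\big)=w_{ij}.
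\]
Otherwise $|\widetilde W_{ij}|^2=X_*=w_{ij}$. By Lemma~\ref{lem:cycles}, it remains to show that $\tau_{ijl}(\widetilde W)=1+\ii h_{ijl}$. There are three cases.

\emph{Three indices in one block.} Apply \eqref{eq:three} to $(z_1,z_2,z_3)=(x_{ij},x_{jl},x_{li})$. In the coordinates $(X,Y)$, the line $v=Au+B$ becomes the line cutting out $P_{ij},P_{jl},P_{li}$. Its value at $X=0$ is $h_{ijl}=\frac{\ii}{2}s^3(A\wp(\phi)+B)$. Taking $z=\phi$ in \eqref{eq:three} gives
\begin{equation}\label{eq:intercept}
\tau_{ijl}(\widetilde W)=-\tfrac12s^3\big(\wp'(\phi)+A\wp(\phi)+B\big)=1+\ii h_{ijl}.
\end{equation}

\emph{Exactly two indices in one block.} By cyclic symmetry we may assume that these are $i,j$. Put $x=x_{ij}$. The line of the triple joins $(X_*,0)$ to
\[
P_{ij}=\big(X_*-s^2/\theta(x)^2,\ -\ii s^3\theta'(x)/\theta(x)^3\big).
\]
So $g_{ijl}=\ii s\theta'(x)/\theta(x)$ and $h_{ijl}=-X_*g_{ijl}$. Since $V_{jl}V_{li}=1$, \eqref{eq:degenerate} gives
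\[
\tau_{ijl}(\widetilde W)=\frac{\theta(\phi+x)}{\theta'(\phi)\theta(x)}=1+\frac{\theta(\phi)\theta'(x)}{\theta'(\phi)\theta(x)}=1+\ii h_{ijl}.
\]

\emph{Three different blocks.} We may assume that the blocks are increasing. Then $\arg\tau_{ijl}(\widetilde W)=\epsilon\phi=\gamma_{ijl}$, and we have already matched the absolute values.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:struc} and~\ref{thm:regular}}
Take the configuration of Proposition~\ref{prop:config}. We first check that it is $k$-admissible. Let $|T|=k+1$. By Lemma~\ref{lem:determine}, Proposition~\ref{prop:config} and \eqref{eq:low},
\[
(M|_T)^{-1}\sim-W^\sharp|_T\sim F(\phi)^{\top}|_T.
\]
By \eqref{eq:jacobi} and Lemma~\ref{lem:signs}, the principal minors of the left side are negative for all sizes $2\le m\le k+1$. By \eqref{eq:minors}, those of the right side have the sign of $\theta((1-m)\phi)$. Thus $\theta(j\phi)>0$ for $1\le j\le k$. In the periodic cases, where $\phi<\pi/2$, this forces $k\phi<\pi$.

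By Proposition~\ref{prop:models}, $F(k\phi)$ is now a regular locally singular matrix. By \eqref{eq:low} and \eqref{eq:quotient},
\[
\arg\tau_{ijl}\big(F(k\phi)/Q\big)\equiv\pi-2\arg\tau_{ijl}(V)\equiv\pi-2\gamma_{ijl}.
\]
So by \eqref{eq:angleQ} it has the same angles as $M$, and Lemma~\ref{lem:determine} gives $M\sim F(k\phi)$. This proves Theorem~\ref{thm:regular}(1). Together with Lemma~\ref{lem:regular}, it proves Theorem~\ref{thm:struc}.

For part (2), start from any $k$-admissible elliptic configuration. Define $s>0$ by $s^3\wp'(\phi)=-2$, and define $\Psi$ and $\widetilde W$ as above. The image of $\Psi$ is a real curve $Y^2=\widetilde C(X)$, where $\widetilde C$ is a monic cubic. The points $\Psi(x_{ij})$ are real, with abscissae $|\widetilde W_{ij}|^2$. The points $\Psi(x_{ij}),\Psi(x_{jl}),\Psi(x_{li})$ are cut out by a real line. The computation \eqref{eq:intercept} shows that $\tau_{ijl}(\widetilde W)$ has real part $1$, and that its imaginary part is the intercept of this line.

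As in the previous paragraph, the angles of $F(k\phi)$ are then the arguments of the $\tau_{ijl}(\widetilde W)$. By \eqref{eq:weights}, its weights are the $|\widetilde W_{ij}|^2$. In particular the angles depend only on $p$, $\phi$ and the $x_{ij}$ modulo $\Lambda$. Conversely, by the uniqueness in Proposition~\ref{prop:cubic}, we have $C=\widetilde C$ and $P_{ij}=\Psi(x_{ij})$. So by Lemma~\ref{lem:uniform} the angles determine $p$, $\phi$ and the $x_{ij}$ modulo $\Lambda$. Part (2) now follows from Lemma~\ref{lem:determine}. \qed

\begin{remark}\label{rem:real}
The argument recovers the real structure theorem of~\cite{BDSS} for $3\le k\le n-3$. For a real matrix, Lemma~\ref{lem:regular} needs only $k\ge3$, because $\im v=0$. All angles vanish, so $g_{ijl}=h_{ijl}=0$, and by \eqref{eq:C} the weights of every triangle are the three roots of $C$. If $C$ had a simple root, every triangle would contain exactly one edge of that weight. These edges would form a matching, but a matching on five or more vertices misses some triangle. Hence $C=(X-1)^3$, and every $P_{ij}$ is the cusp. This is the rational case with singleton blocks, which gives $G(n,k)$.
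\end{remark}

\section{Proof of Theorem~\ref{thm:inertia}}\label{sec:inertia}
We first count the negative eigenvalues of an invertible $F(k\phi)$, for any $2\le k<n$ and any $k$-admissible configuration. If $\mu$ is slightly larger than $k\phi$, then $F(\mu)$ has the same inertia as $F(k\phi)$. By \eqref{eq:minors}, its leading principal minors of sizes $m=0,1,\dots,n$ are nonzero and have the signs of $\theta(\mu-m\phi)$. The number of negative eigenvalues is the number of sign changes in this sequence. This number is $1$ in the hyperbolic and rational cases. In the periodic cases it is the number of multiples of $\pi$ in $(\mu-n\phi,\mu)$, namely
\[
\nu=\left\lceil\frac{(n-k)\phi}{\pi}\right\rceil.
\]
As $\phi$ varies, $(n-k)\phi/\pi$ runs through the non-integers in $(0,\frac nk-1)$. So $\nu$ takes exactly the integer values with $1\le\nu<n/k$. This proves existence. By Theorem~\ref{thm:struc}, it also proves the converse when $n\ge k+3$.

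It remains to show that an NLS matrix $M$ with $n\in\{k+1,k+2\}$ has exactly one negative eigenvalue. By Lemmas~\ref{lem:signs} and~\ref{lem:regular}, each principal submatrix of size $k+1$ has negative determinant and contains a positive definite submatrix of size $k-1$. So it has $k$ positive eigenvalues and one negative eigenvalue. This settles $n=k+1$. For $n=k+2$ it shows that $M$ has at most two negative eigenvalues, so it suffices to prove that $\det M<0$.

The results of Section~\ref{sec:angles} apply when $n=k+2$. Let $Q=\{5,\dots,n\}$ and $U=M/Q$. This $4\times4$ matrix has positive diagonal and vanishing $2\times2$ principal minors. After a diagonal congruence, all of its entries have modulus one and $U_{i4}=1$ for all $i$. By \eqref{eq:angleQ}, $U_{ij}=-e^{-2\ii\gamma_{ij4}}$ for distinct $i,j\le3$. So $U/\{4\}$ has zero diagonal and off-diagonal entries
\[
U_{ij}-1=-2e^{-\ii\gamma_{ij4}}\cos\gamma_{ij4}.
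\]
By \eqref{eq:cocycle}, $\gamma_{124}+\gamma_{234}+\gamma_{314}=\gamma_{123}$. Therefore
\[
\det U=-16\cos\gamma_{124}\cos\gamma_{234}\cos\gamma_{314}\cos\gamma_{123}<0.
\]
Since $f(Q)>0$, we conclude that $\det M<0$. \qed

\begin{thebibliography}{99}

\bibitem{ABDLR1}
J.~Acevedo, G.~Blekherman, S.~Debus, S.~Lee, and C.~Riener.
\newblock Eigenvalues of locally positive semidefinite matrices: Non-convexity and geometry.
\newblock arXiv:2608.15444, 2026.

\bibitem{ABDLR2}
J.~Acevedo, G.~Blekherman, S.~Debus, S.~Lee, and C.~Riener.
\newblock Eigenvalues of locally positive semidefinite matrices: Frames, Grassmannians, graphs, and the GTZ conjecture.
\newblock arXiv:2612.26932, 2026.

\bibitem{ABS}
K.~Attas, A.~Boussa\"iri, and I.~Souktani.
\newblock Characterization of $k$-spectrally monomorphic Hermitian matrices.
\newblock arXiv preprint.

\bibitem{BGKP}
A.~Belton, D.~Guillot, A.~Khare, and M.~Putinar.
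\newblock Simultaneous kernels of matrix Hadamard powers.
\newblock arXiv:1709.03280, 2017.

\bibitem{BDMS}
G.~Blekherman, S.~S. Dey, M.~Molinaro, and S.~Sun.
\newblock Sparse PSD approximation of the PSD cone.
\newblock arXiv:2002.02988, 2020.

\bibitem{BDSS}
G.~Blekherman, S.~S. Dey, K.~Shu, and S.~Sun.
\newblock Hyperbolic relaxation of $k$-locally positive semidefinite matrices.
\newblock arXiv:2012.04031, 2020.

\bibitem{ES}
G.~M. Engel and H.~Schneider.
\newblock Cyclic and diagonal products on a matrix.
\newblock {\em Linear Algebra Appl.}, 7:301--335, 1973.

\bibitem{Fro}
G.~Frobenius.
\newblock \"Uber die elliptischen Functionen zweiter Art.
\newblock {\em J. reine angew. Math.}, 93:53--68, 1882.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2013.

\bibitem{JMPP}
N.~Johnston, S.~Moein, R.~Pereira, and S.~Plosker.
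\newblock Absolutely $k$-incoherent quantum states and spectral inequalities for factor width of a matrix.
\newblock arXiv:2205.05110, 2022.

\bibitem{Koz}
K.~Kozhasov.
\newblock On eigenvalues of symmetric matrices with PSD principal submatrices.
\newblock arXiv:2103.15811, 2021.

\bibitem{Rui}
S.~N.~M. Ruijsenaars.
\newblock Complete integrability of relativistic Calogero--Moser systems and elliptic function identities.
\newblock {\em Comm. Math. Phys.}, 110:191--213, 1987.

\bibitem{Tho}
R.~C. Thompson.
\newblock Principal submatrices V: Some results concerning principal submatrices of arbitrary matrices.
\newblock {\em J. Res. Nat. Bur. Standards Sect. B}, 72(2):115--125, 1968.

\bibitem{Whe}
A.~K. Wheeler.
\newblock Ideals generated by principal minors.
\newblock arXiv:1410.1910, 2014.

\bibitem{WW}
E.~T. Whittaker and G.~N. Watson.
\newblock {\em A Course of Modern Analysis}.
\newblock Cambridge University Press, fourth edition, 1927.

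\end{thebibliography}

\end{document}
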